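\documentclass[preprint]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{{\mathcal P}}
\def\cO{{\mathcal O}}
\def\cA{{\mathcal A}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\eps{\varepsilon}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Exact Simulation of Equilibria in Smooth Regenerative Mean-field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Value iteration for discrete-time mean-field games generally reaches the stationary equilibrium only in the limit. We ask whether finitely many simulated transitions can produce a state whose law is exactly the equilibrium measure. We consider discounted-cost and average-cost games on Polish spaces, with bounded costs and a bounded interaction kernel. Agents regenerate with a fixed probability, and otherwise move according to a known density, bounded above and below, with respect to a kernel that can only be sampled. The optimal $Q$-functions are strongly convex in the action and have uniformly interior minimizers. Suppose that the cost, the density and their action gradients are of class $C^s$, $s>2$, in the action and the interaction term. We prove that the equilibrium is unique and can be sampled exactly, with a bounded expected number of simulator calls, if and only if it is a Lipschitz function of the regeneration law in total variation. The bound does not depend on the state space. The criterion holds when the mean-field equilibrium operator is a contraction (for a bounded metric and a Lipschitz interaction kernel), and for separable monotone average-cost games with coupling of any strength. For $s=2$ the result is false.
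\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper gives an algorithm that stops after finitely many simulated transitions and returns an exact sample from the stationary equilibrium of a mean-field game. The question comes from the value iteration algorithm of Anahtarci, Kariksiz, and Saldi \cite{AKS}. That algorithm applies a mean-field equilibrium (MFE) operator to a $Q$-function and a state-measure until two consecutive iterates are equal. The operator is a contraction, so the iterates converge, but in general they never become equal. Moreover, each step involves integrals over an abstract Polish space, which a simulator can only approximate. We ask whether the equilibrium can nevertheless be obtained without error, in the sense of drawing a state with exactly the equilibrium law.

We answer this for games with three features. First, they satisfy a minorization condition, as the average-cost games of \cite{AKS} do: with a fixed probability, the next state is drawn from a regeneration law $\lambda$. Second, the action and the state-measure, the latter through a bounded interaction kernel, affect the cost and the density of the transition smoothly. Here smoothly means of class $C^s$ with $s>2$, together with the action gradients. Third, the optimal $Q$-functions are strongly convex in the action, with interior minimizers. Assumption~\ref{as1} gives the precise conditions. The results are as follows.
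\begin{itemize}
\item[(i)] The equilibrium is unique and can be sampled exactly, with an expected number of simulator calls that is bounded over all $\lambda$, if and only if it is a Lipschitz function of $\lambda$ in total variation (Theorem~\ref{thm:main}). The bound does not depend on the state space. In particular, equilibrium averages of bounded functions can then be estimated with root-mean-square error $\eps$ from $O(\eps^{-2})$ calls on average.
\item[(ii)] The Lipschitz condition holds if the MFE operator is a contraction with any modulus $k<1$, provided that the metric is bounded and the interaction kernel is Lipschitz. It also holds for average-cost games with a separable monotone cost and dynamics free of the state-measure, however strong the coupling is (Theorem~\ref{thm:examples}).
\item[(iii)] For $s=2$ there is a contractive four-state model for which every exact sampler has unbounded expected cost (Theorem~\ref{thm:sharp}).
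\end{itemize}
We count simulator calls only. Our constants are very large, and we make no claim of practical efficiency.

Mean-field games originate in the work of Huang, Malham\'e, and Caines \cite{HMC} and of Lasry and Lions \cite{LL}. In discrete time, existence results are given in \cite{SBR,Wie}. References \cite{GHXZ,AKSlearn} learn approximate equilibria from simulated data under contraction assumptions. Contraction conditions are refined in \cite{AB,ABS}, and \cite{ASAK} studies model-free learning in regularized average-reward games. Reference \cite{BLRW} analyses a self-interacting learning scheme for monotone potential ergodic games. We refer the reader to \cite{GL} for a broader account. These methods produce approximate equilibria.

For a single Markov decision process, sparse sampling \cite{KMN} estimates the value at one state at a cost that does not depend on the state space. With entropy regularization, \cite{Grill} needs $\tilde O(\eps^{-4})$ calls for finitely many actions, and \cite{MRZ} obtains polynomial bounds for general action spaces. For unregularized problems with Lipschitz data, \cite{Bel} shows that the exponent of $1/\eps$ must grow with the smaller of the dimension and the horizon. These works involve no fixed point in the state-measure, and they do not give exact samples.

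Exact sampling from the invariant law of a given Markov chain goes back to \cite{AGT,PW}. Minorization is used for this purpose in \cite{MG}, and is combined in \cite{AGT,LDL} with Bernoulli factories \cite{KO,NP}. The relation between the smoothness of a function and the running time of its Bernoulli factories is studied in \cite{NP,HNP}, and our threshold $s=2$ has its origin there. Subcritical branching is a familiar way to make a recursive sampler stop \cite{FFG}; see \cite{Hub} for the correctness of such recursions and \cite{MSS} for tree representations of mean-field equations.

In a mean-field game the chain is not given. Its kernel depends on its own invariant law, both directly and through an infinite-horizon control problem. To our knowledge, no exact sampler has been proposed in this setting. Like \cite{Grill}, we linearize around a rough estimate. The main difficulty is that the linearized equilibrium equation need not be a contraction, so that its natural branching representation may be supercritical. We show that the Lipschitz condition makes this equation uniformly invertible and that an approximate inverse can be simulated. What is left is a subcritical recursion.

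Section~\ref{sec:model} describes the games and the simulation model. Section~\ref{sec:alg} constructs the sampler and proves the characterization. Section~\ref{sec:examples} treats contractive and monotone games, Section~\ref{sec:sharp} treats the case $s=2$, and Section~\ref{sec:conc} contains closing remarks.

\smallskip
\noindent\textbf{Notation.} We write $\P(\sX)$ for the Borel probability measures on $\sX$. The symbol $|\cdot|$ is the Euclidean norm or the corresponding matrix norm. The symbol $\|\cdot\|$ is the supremum norm of a function, the induced norm of an operator, or the total variation norm of a signed measure. For a kernel $P$, a measure $\mu$ and a function $h$, the expressions $\mu P$, $Ph$ and $\mu h$ have their usual meaning. For $s\in[2,3]$, the $C^s$ norm of a twice continuously differentiable function is the sum of the supremum norms of its derivatives of order at most two and, if $s>2$, the $(s-2)$-H\"older seminorm of its Hessian. Subscripts $a,\theta,u$ on $c,\ell,F,g$ denote partial derivatives. All functions are measurable.

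\section{Mean-field games and exact simulation}\label{sec:model}

Fix integers $d,r\geq1$, a compact convex action set $\sA\subset\R^d$, and numbers $\gamma\in(0,1)$, $\xi\in(0,1]$, $s\in[2,3]$, $M\geq1$. We call these the \emph{parameters}. The case $\xi<1$ stands for the discounted cost with discount factor $\xi$, and $\xi=1$ stands for the average cost. Put $\Theta=\{\theta\in\R^r:|\theta|\leq2\}$, and write $u=(a,\theta)$ for points of $\R^{d+r}$.

A \emph{model} is a tuple $(\sX,\phi,c,\ell,p_0)$. Here $\sX$ is a Polish space, $p_0$ is a Markov kernel on $\sX$, and
$$
\phi:\sX^2\to\R^r,\qquad c:\sX\times\R^{d+r}\to\R,\qquad \ell:\sX^2\times\R^{d+r}\to\R .
$$
A \emph{game} is a model together with a regeneration law $\lambda\in\P(\sX)$. A state-measure $\mu\in\P(\sX)$ acts on an agent at $x$ through $\phi\mu(x)\coloneqq\int\phi(x,y)\,\mu(dy)$. If the agent takes action $a$, it pays $c(x,a,\phi\mu(x))$ and moves according to
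\begin{align}
p(dy|x,a,\mu)=(1-\gamma)\,\lambda(dy)+\gamma\,\ell(x,y,a,\phi\mu(x))\,p_0(dy|x). \label{kernel}
\end{align}
As in \cite{AKS}, a \emph{mean-field equilibrium} consists of a stationary policy $\pi$ and a measure $\mu$ with two properties. With the state-measure frozen at $\mu$ and the initial state drawn from $\mu$, the policy $\pi$ is optimal, and $\mu$ is invariant for the resulting chain.

A \emph{field} is a function $\theta:\sX\to\Theta$. Define
$$
F(x,v,u)\coloneqq c(x,u)+\xi\gamma\int v(y)\,\ell(x,y,u)\,p_0(dy|x).
$$
Under conditions (a) and (b) below, the equations
\begin{align}
Q^\theta(x,a)=F(x,v^\theta,a,\theta(x)),\qquad v^\theta(x)=\min_{a\in\sA}Q^\theta(x,a) \label{bellman}
\end{align}
have a unique bounded solution for each field $\theta$, and $\|v^\theta\|\leq M/(1-\gamma)$. Throughout, a subscript $\mu$ abbreviates the superscript $\phi\mu$; for example, $Q_\mu=Q^{\phi\mu}$.

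\begin{assumption}\label{as1}
\begin{itemize}
\item[ ]
\item[(a)] We have $|\phi|\leq1$. For $u\in\sA\times\Theta$, we have $1/M\leq\ell(x,y,u)\leq M$ and $\int\ell(x,y,u)\,p_0(dy|x)=1$.
\item[(b)] As functions of $u$, each of $c,c_a,\ell,\ell_a$ has $C^s$ norm at most $M$, for all $x,y$.
\item[(c)] For all $\mu\in\P(\sX)$ and $x\in\sX$, the function $Q_\mu(x,\cdot)$ is $(1/M)$-strongly convex on $\sA$, and its minimizer $f_\mu(x)$ has distance at least $1/M$ from $\R^d\setminus\sA$.
\end{itemize}
\end{assumption}

No regularity in $x$ is required, the measures $p_0(\cdot|x)$ may be mutually singular, and nothing is assumed to be small. An example is an entropy-regularized game with actions $0,\ldots,d$, smooth bounded costs $c^j(x,\theta)$, and arbitrary unknown kernels $p^j$ that are followed between regenerations. Record the last action in the state, let $p_0$ choose $j$ uniformly and then apply $p^j$, and put
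$$
\ell=(d+1)\,a_j,\qquad c=\textstyle\sum_j a_j\,(c^j+\log a_j),
$$
where $a$ is the mixed action. The optimal $a$ is a Gibbs distribution whose entries have a positive lower bound. So Assumption~\ref{as1} holds when $\sA$ is a slightly shrunken simplex.

For a function $u:\sX\to\sA\times\Theta$, define
$$
P[u](dy|x)\coloneqq\ell(x,y,u(x))\,p_0(dy|x),\quad G[u]\coloneqq\sum_{n\geq0}(\gamma P[u])^n,\quad m[u]\coloneqq(1-\gamma)\lambda G[u].
$$
When $Q^\theta(x,\cdot)$ has a unique minimizer $f^\theta(x)$ for every $x$, put $u^\theta=(f^\theta,\theta)$, $z^\theta=(v^\theta,u^\theta)$, and $P^\theta=P[u^\theta]$.

For $\xi<1$, the function $Q_\mu$ differs from the optimal discounted $Q$-function by a constant. For $\xi=1$, the function $v_\mu$ solves the average cost optimality equation. In both cases $f_\mu$ is optimal \cite[Chapters 4 and 5]{HL}. If $\mu$ is invariant under $\pi$, the excess cost of $\pi$ is a positive multiple of $\int(Q_\mu(x,a)-v_\mu(x))\,\pi(da|x)\,\mu(dx)$. Hence $(\pi,\mu)$ is a mean-field equilibrium if and only if $\pi$ agrees with $f_\mu$ at $\mu$-almost every state and
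\begin{align}
\mu-\gamma\,\mu P_\mu=(1-\gamma)\,\lambda. \label{equil}
\end{align}
We call a solution $\mu\in\P(\sX)$ of (\ref{equil}) an \emph{equilibrium for $\lambda$}. Note that $P_\mu$ does not depend on $\lambda$.

\begin{definition}
A model is \emph{$L$-stable} if $\|\mu-\mu'\|\leq L\,\|\lambda-\lambda'\|$ whenever $\lambda,\lambda'\in\P(\sX)$, $\mu$ is an equilibrium for $\lambda$, and $\mu'$ is an equilibrium for $\lambda'$.
\end{definition}

Equilibria exist by Lemma~\ref{lem:sens} below. In a stable model each game therefore has exactly one. We denote it by $\mu_*$, and we write $z_*=(v_*,u_*)=(v_*,f_*,\theta_*)$, $Q_*$ and $P_*$ for the associated objects.

\subsection{Simulation Model}

A \emph{program} knows the parameters, the constant $L$ when there is one, and the functions $\phi,c,\ell$. It has access to $\lambda$ and $p_0$ through \emph{calls}. A call returns a fresh sample from $\lambda$, or from $p_0(\cdot|x)$ at a state $x$ chosen by the program. Internal randomness and deterministic computation are free; this includes integrals of known functions over Euclidean spaces. Programs must halt almost surely. We use Wald's identity without comment: if a subroutine has conditional expected cost at most $B$ and is invoked $N$ times, the total expected cost is at most $B\,\E N$.

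\begin{remark}
Some structure like (\ref{kernel}) is needed. Let $\sX=[0,1]$ and $\lambda=t\delta_1+(1-t)\delta_0$, and consider the uncontrolled kernel $\frac12\lambda+\frac12\delta_{b(\mu)/2}$, where $b(\mu)$ is the mean of $\mu$. It is minorized and is a Wasserstein contraction in $\mu$. Its equilibrium has an atom at $t/3$. But the output laws of a program that tosses finitely many $t$-coins are mutually absolutely continuous for $t\in(0,1)$. So there is no exact sampler.
\end{remark}

\section{Exact Simulation Algorithm}\label{sec:alg}

Assumption~\ref{as1} holds throughout this section. The letter $C$ denotes constants that depend only on the parameters and, for stable models, on $L$. We first study the sensitivity of the equilibrium. We then collect some tools for unbiased estimation, compute a rough approximation of $z_*$, and finally remove its bias.

\subsection{Sensitivity of the Equilibrium}

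For $\tau\in(0,1)$, define
$$
\Phi_\tau(\mu)\coloneqq(1-\tau)\sum_{n\geq0}\tau^n\lambda P_\mu^n .
$$
The equilibria are the fixed points of $\Phi_\gamma$. We will also use values $\tau>\gamma$, always with $\gamma$ unchanged in (\ref{bellman}). Put
$$
\nu\coloneqq\sum_{n\geq0}2^{-n-1}\lambda p_0^n,\qquad D(\mu,\mu')\coloneqq\int|\phi\mu-\phi\mu'|\,d\nu\leq\|\mu-\mu'\|.
$$
Then
\begin{align}
\nu p_0\leq2\nu,\qquad \lambda P_\mu^n\leq2(2M)^n\nu. \label{dom}
\end{align}

\begin{lemma}\label{lem:sens}
\begin{itemize}
\item[ ]
\item[(a)] There is $\eta_0>0$, depending only on the parameters, with the following property. If the fields $\theta,\theta'$ are within $\eta_0$ of the set $\{\phi\mu:\mu\in\P(\sX)\}$, then their minimizers are unique and interior, and $\|z^\theta-z^{\theta'}\|\leq C\|\theta-\theta'\|$. In particular, the $p_0$-densities of $P^\theta$ and $P^{\theta'}$ differ by at most $C\|\theta-\theta'\|$.
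\item[(b)] There is a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $\tau$ and the parameters, such that $\|\Phi_\tau(\mu)-\Phi_\tau(\mu')\|\leq\omega(D(\mu,\mu'))$.
\item[(c)] $\Phi_\tau$ has a fixed point.
\end{itemize}
\end{lemma}

\begin{proof}
For two fields put $h=|\theta-\theta'|$ and $w=|v^\theta-v^{\theta'}|$. From (\ref{bellman}),
\begin{align}
w(x)\leq Ch(x)+\gamma\sup_{a\in\sA}\int w(y)\,\ell(x,y,a,\theta(x))\,p_0(dy|x). \label{vineq}
\end{align}
Hence $\|w\|\leq C\|h\|$. The gradient and the Hessian in $a$ of $Q^\theta-Q^{\theta'}$ are bounded by $C(h+p_0w)$. For small $\eta_0$, the $Q$-functions of the fields in (a) are therefore $1/(2M)$-strongly convex. Comparing the first-order conditions of their minimizers gives
\begin{align}
|f^\theta-f^{\theta'}|\leq C(h+p_0w). \label{fineq}
\end{align}
Together with Assumption~\ref{as1}-(c), this proves (a) after decreasing $\eta_0$.

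For (b), take $\theta=\phi\mu$ and $\theta'=\phi\mu'$. Iterating (\ref{vineq}) gives $w\leq C\sum_{j<n}(Mp_0)^jh+C\gamma^n$ for every $n$. By (\ref{dom}) and (\ref{fineq}),
$$
\int|u_\mu-u_{\mu'}|\,d\nu\leq C(2M)^nD(\mu,\mu')+C\gamma^n .
$$
Telescoping $\lambda P_\mu^j-\lambda P_{\mu'}^j$ and using (\ref{dom}) again, we obtain for every $n'$
$$
\|\Phi_\tau(\mu)-\Phi_\tau(\mu')\|\leq C(2M)^{n'}\int|u_\mu-u_{\mu'}|\,d\nu+2\tau^{n'} .
$$
Choosing first $n'$ and then $n$ proves (b).

By (\ref{dom}), the measures $\Phi_\tau(\mu)$ have uniformly integrable $\nu$-densities. Their closed convex hull in the separable space $L^1(\nu)$ is thus compact and metrizable in the weak topology. If $\mu_n\to\mu$ in this topology, then $\phi\mu_n\to\phi\mu$ pointwise, so $D(\mu_n,\mu)\to0$. By (b), $\Phi_\tau$ is continuous on the hull, and the Schauder--Tychonoff theorem gives (c).
\end{proof}

We next linearize the equilibrium equations. For the fields in Lemma~\ref{lem:sens}-(a), the function $(v,u)=z^\theta$ satisfies
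\begin{align}
v(x)=F(x,v,u(x)),\qquad F_a(x,v,u(x))=0. \label{foc}
\end{align}
If $\|u'-u\|$ is small, the resolvent identity gives
\begin{align}
m[u']=m[u]\sum_{j\geq0}\big(\gamma\,(P[u']-P[u])\,G[u]\big)^j. \label{resolvent}
\end{align}
Write a function $e:\sX\to\R^{1+d+r}$ as $e=(e_v,e_u)=(e_v,e_a,e_\theta)$. Fix $\mu$, and evaluate all derivatives at $z_\mu$. For bounded $h:\sX\to\R^r$, let $V_\mu h$ be the function $e$ given by $e_\theta=h$ and
\begin{align}
e_v&=\sum_{n\geq0}(\xi\gamma P_\mu)^n(F_\theta h), \nonumber\\
e_a(x)&=-F_{aa}^{-1}(x)\Big(F_{a\theta}(x)h(x)+\xi\gamma\int e_v(y)\,\ell_a(x,y)\,p_0(dy|x)\Big). \label{defV}
\end{align}
With $\phi_x=\phi(x,\cdot)$, define also
\begin{align}
K_\mu e(x)\coloneqq\gamma\iint (G[u_\mu]\phi_x)(y)\;\ell_u(x',y)\,e_u(x')\;p_0(dy|x')\,\mu(dx'). \label{defK}
\end{align}
These operators have norm at most $C$. By Lemma~\ref{lem:sens}-(a), they depend continuously on $\mu$ in total variation. The same lemma and Taylor's formula in (\ref{foc}) give $z^{\phi\mu+h}=z_\mu+V_\mu h+O(\|h\|^2)$. If $\mu$ is an equilibrium, then $m[u_\mu]=\mu$, and so (\ref{resolvent}) yields
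\begin{align}
\phi\,m[u^{\phi\mu+h}]=\phi\mu+K_\mu V_\mu h+O(\|h\|^2). \label{expansion}
\end{align}
We write $V_*$ and $K_*$ for the operators at $\mu_*$.

\begin{lemma}\label{lem:nondeg}
In an $L$-stable model, $\|e\|\leq C\,\|e-V_*K_*e\|$ for every $\lambda$ and every bounded $e$.
\end{lemma}

\begin{proof}
We want to regard a perturbation of $\mu_*$ as an equilibrium for another regeneration law. The obstacle is that the left side of (\ref{equil}) may fail to be nonnegative. We make room by first changing $\lambda$.

Let $\tau\in(\gamma,1)$, let $\bar\mu$ be a fixed point of $\Phi_\tau$, and put $\bar P=P_{\bar\mu}$. Then $\bar\mu$ is an equilibrium for the law $\bar\lambda$ defined by
\begin{align}
(1-\gamma)\bar\lambda=(1-\tau)\lambda+(\tau-\gamma)\,\bar\mu\bar P. \label{rich}
\end{align}
Moreover, $\tau\bar\mu\bar P\leq\bar\mu$ and $(1-\gamma)\bar\lambda\leq\bar\mu$. Fix a bounded $h$, and for small $t>0$ put
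$$
\theta=\phi\bar\mu+th,\qquad \mu^t=(1-\gamma)\bar\lambda\sum_{n\geq0}(\gamma P^\theta)^n .
$$
By Lemma~\ref{lem:sens}-(a) and $\ell\geq1/M$, we have $\gamma P^\theta\leq\sqrt{\gamma\tau}\,\bar P$ for small $t$. Hence $\mu^t\leq C_\tau\bar\mu$, where $C_\tau=\sum_n(\gamma/\tau)^{n/2}$. Now
$$
\mu^t-\gamma\mu^tP_{\mu^t}=(1-\gamma)\bar\lambda+\gamma\mu^t(P^\theta-P_{\mu^t}).
$$
The last term has norm at most $C\|\theta-\phi\mu^t\|$, and its absolute value is at most $CC_\tau\|\theta-\phi\mu^t\|\,\bar\mu\bar P$. By (\ref{rich}), the right side is nonnegative for small $t$. So $\mu^t$ is an equilibrium for a law within $C\|\theta-\phi\mu^t\|$ of $\bar\lambda$. Stability gives
$$
\|\phi\mu^t-\phi\bar\mu\|\leq C\,\|\theta-\phi\mu^t\|,
$$
with $C$ independent of $\tau$. Divide by $t$, let $t\downarrow0$, and use (\ref{expansion}) in the game with law $\bar\lambda$. The result is $\|K_{\bar\mu}V_{\bar\mu}h\|\leq C\|h-K_{\bar\mu}V_{\bar\mu}h\|$.

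As $\tau\downarrow\gamma$ we have $\bar\lambda\to\lambda$, and so $\bar\mu\to\mu_*$ by stability. It follows that $\|h\|\leq C\|h-K_*V_*h\|$ for all bounded $h$. Finally, let $b=e-V_*K_*e$ and $h=K_*e$. Then $h-K_*V_*h=K_*b$ and $e=b+V_*h$, so $\|e\|\leq C\|b\|$.
\end{proof}

\subsection{Unbiased Estimators}

From here to the end of the section we assume $s>2$. Fix a real Schwartz function $\psi$ on $\R^n$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. For $R\geq1$, let $g^R$ be the convolution of $g$ with $R^n\psi(R\,\cdot)$. All moments of $\psi$ of positive order vanish. So, if $\|g\|_{C^s}\leq1$, Taylor's formula gives
\begin{align}
\|g-g^R\|\leq CR^{-s},\qquad\|\nabla g-\nabla g^R\|\leq CR^{1-s},\qquad\|\nabla^2g^R\|\leq C. \label{mollify}
\end{align}
We only need dimensions $n\leq1+d+r$.

The next lemma is a multivariate counterpart of the Bernoulli factories of \cite{NP,HNP}. Its proof uses a form of the Poisson estimator \cite{BPRF}.

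\begin{lemma}\label{lem:factory}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ vectors in $\R^n$ with unknown mean $y$ and $|Y_i|\leq B$, where $B\geq1$ is known. Let $R\geq1$.
\begin{itemize}
\item[(a)] Let $g$ be bounded, with Fourier transform supported in the ball of radius $R$, and let $\eta>0$. Then $g(y)$ has an unbiased estimator that is bounded by $\exp(\eta)\|g\|$ and uses $\eta+R^2B^2/(2\eta)$ samples on average.
\item[(b)] If $\|g\|_{C^s}\leq1$, then $(g-g^R)(y)$ has an unbiased estimator that is bounded by $CR^{-s}$ and uses at most $CR^2B^2$ samples on average.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\partial_w=w\cdot\nabla$. On the space of functions described in (a), Bernstein's inequality states that $\|\partial_wg\|\leq R|w|\,\|g\|$. Comparing $g+\partial_wg$ with $g(\cdot+w)$, we get
$$
\|g+\partial_wg\|\leq\big(1+\tfrac12R^2|w|^2\big)\|g\|.
$$
Put $\kappa=R^2B^2/(2\eta)$. Then $\kappa+\partial_{Y_i}$ maps this space to itself with norm at most $\kappa+\eta$. Let $N$ be Poisson with mean $\kappa+\eta$, and return
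$$
\exp(\eta)\,\bigg(\prod_{i=1}^N\frac{\kappa+\partial_{Y_i}}{\kappa+\eta}\;g\bigg)(0).
$$
This has the stated bound. Its mean is
$$
\exp(-\kappa)\sum_{j\geq0}\frac{(\kappa+\partial_y)^jg(0)}{j!}=\sum_{j\geq0}\frac{\partial_y^jg(0)}{j!}=g(y).
$$
Bernstein's inequality justifies both the rearrangement and the last equality.

For (b), write $g-g^R=\sum_{j\geq1}(g^{2^jR}-g^{2^{j-1}R})$. Choose $j$ with probability proportional to $2^{-js}$, estimate the $j$th term by (a) with $\eta=1$, and divide by that probability. By (\ref{mollify}), the output is bounded by $CR^{-s}$. The mean number of samples is at most $C\sum_j2^{-js}4^jR^2B^2$, and this series converges because $s>2$.
\end{proof}

Now fix $L$, and consider all games whose model has the given parameters, satisfies Assumption~\ref{as1}, and is $L$-stable. Below, a function such as $v_*$ is understood as a family with one member for each of these games. Bounds on functions are uniform over the games, and one program must serve them all. In this way all bounds depend only on the parameters and $L$.

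A function $h$ is \emph{estimable} if there are a program and a number $B$ with the following property. For every game and every argument $w$, the program returns an unbiased estimate of $h(w)$ of norm at most $B$, and makes at most $B$ calls on average. A function is \emph{approximable} if it is a uniform limit of estimable functions. A probability measure or Markov kernel is \emph{samplable} if some program samples from it exactly with a bounded mean number of calls. For example, $\lambda$, $p_0$ and $\nu$ are samplable.

\begin{lemma}\label{lem:closure}
\begin{itemize}
\item[ ]
\item[(a)] Sums, products, and integrals against samplable kernels preserve estimability and approximability.
\item[(b)] Let $g(w,\cdot)$ be known functions. If they are uniformly Lipschitz and uniformly bounded at the origin, and $h$ is approximable, then $g(w,h(w))$ is approximable. If they are uniformly bounded in $C^s$ and $h$ is estimable, then $g(w,h(w))$ is estimable.
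\item[(c)] If $h$ is estimable with values in $[b_1,b_2]$, and $\eta>0$, then its estimator can be chosen with values in $[b_1-\eta,b_2+\eta]$.
\item[(d)] If $u:\sX\to\sA\times\Theta$ is estimable, then $P[u]$, $(1-\gamma)G[u]$ and $m[u]$ are samplable.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), use independent estimates and pass to uniform limits. For the first part of (b), approximate $h$ by an estimable function and apply $g(w,\cdot)$ to the average of many estimates. The mean of this output is estimable and uniformly close to $g(w,h(w))$. For the second part, write $g=g^R+(g-g^R)$ and apply Lemma~\ref{lem:factory}. By taking $R$ large and $\eta$ small in that lemma, the bound on the output can be made arbitrarily close to $\|g\|$.

For (c), we may assume $b_1=-b_2$. Apply the last observation to a smooth compactly supported $g$ that is the identity on $[b_1,b_2]$ and satisfies $\|g\|<b_2+\eta$.

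For (d), parts (b) and (c) give an estimator $\hat\ell\in[0,2M]$ of $\ell(x,y,u(x))$. Propose $y\sim p_0(\cdot|x)$, accept it with probability $\hat\ell/(2M)$, and repeat until acceptance. Each round succeeds with probability $1/(2M)$, and the accepted point has law $P[u](\cdot|x)$. A geometric number of such steps samples from $(1-\gamma)G[u]$. Starting these steps from $\lambda$ gives $m[u]$.
\end{proof}

\subsection{A Rough Approximation}

Stability does not by itself provide a convergent iteration for the state-measure. We instead search over the subsets of a small sample, as is done in property testing \cite{GGR}.

\begin{lemma}\label{lem:rough}
The function $z_*$ is approximable.
\end{lemma}

\begin{proof}
\emph{Step 1: a frozen state-measure.} Suppose that $\phi\sigma$ is approximable, where $\sigma\in\P(\sX)$ may depend on the game and on further arguments. We claim that $z_\sigma$ and $\phi\Phi_\tau(\sigma)$ are approximable.

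Run value iteration for (\ref{bellman}) from $Q=0$. The iterates are uniformly Lipschitz in $a$, so their minima over $\sA$ are uniform limits of minima over finite nets. By Lemma~\ref{lem:closure}, all iterates and their minima are approximable. So are their uniform limits $Q_\sigma$ and $v_\sigma$. Next, let $\sA'$ be a finite $\eta$-net of $\sA$, and average its points with weights proportional to $\exp(-nQ_\sigma(x,a))$. This average is a Lipschitz function of finitely many values of $Q_\sigma$. By strong convexity it is within $C\sqrt\eta+C\,(\#\sA')\exp(-n\eta)$ of $f_\sigma(x)$. Hence $f_\sigma$ is approximable. Finally, $\phi\Phi_\tau(\sigma)$ is a uniformly convergent series of iterated integrals, against $\lambda$ and $p_0$, of products of approximable functions. This proves the claim.

\emph{Step 2: a test for closeness to $\mu_*$.} Fix $\delta\in(0,1-\gamma)$. Put $\tau=\gamma+\delta$, $\Phi=\Phi_\tau$, and $\varrho(\sigma)=D(\sigma,\Phi(\sigma))$. We claim that for some $\eta>0$, depending only on $\delta$ and the parameters,
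\begin{align}
\varrho(\sigma)\leq\eta\quad\Longrightarrow\quad\|\Phi(\sigma)-\mu_*\|\leq C\delta. \label{test}
\end{align}
Let $\mu_1=\Phi(\sigma)$ and $\mu_2=\Phi(\mu_1)$. By Lemma~\ref{lem:sens}-(b), $\|\mu_1-\mu_2\|\leq\omega(\eta)$. For small $\eta$ we have $\omega(\eta)\leq\delta$, and also $\gamma P_{\mu_2}\leq\tau P_{\mu_1}$ by Lemma~\ref{lem:sens}-(a). Then
$$
\mu_2-\gamma\mu_2P_{\mu_2}\geq\mu_2-\tau\mu_2P_{\mu_1}=(1-\tau)\lambda .
$$
So $\mu_2$ is an equilibrium for a law within $2\delta/(1-\gamma)$ of $\lambda$, and stability gives (\ref{test}).

\emph{Step 3: candidates.} Let $\bar\mu$ be a fixed point of $\Phi$. Then $\varrho(\sigma)\leq D(\sigma,\bar\mu)+\omega(D(\sigma,\bar\mu))$. Choose $\eta_1>0$ so that $D(\sigma,\bar\mu)\leq2\eta_1$ implies $\varrho(\sigma)\leq\eta/2$. Truncate and renormalize the series for $\Phi(\bar\mu)$. By (\ref{dom}), this gives a probability measure $\mu'\leq B\nu$ with $\|\mu'-\bar\mu\|\leq\eta_1$, where $B$ does not depend on the game.

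The empirical measure $\sigma$ of $J$ independent samples from $\mu'$ satisfies $\E D(\sigma,\mu')\leq J^{-1/2}$. Fix integers $J\geq(\delta\eta_1)^{-2}$ and $n\geq JB/\delta$. Let $Y_1,Y_2,\ldots$ be independent with law $\nu$. For the analysis only, retain each $Y_i$ with probability $B^{-1}(d\mu'/d\nu)(Y_i)$. The retained points are independent with law $\mu'$. By Markov's inequality, the first $J$ of them occur among $Y_1,\ldots,Y_n$ with probability at least $1-\delta$. Call the empirical measures of the $J$-element subsamples of $Y_1,\ldots,Y_n$ the \emph{candidates}. With probability at least $1-2\delta$, some candidate has $\varrho\leq\eta/2$.

\emph{Step 4: selection.} If $\sigma$ is the empirical measure of $(y_1,\ldots,y_J)$, then $\phi\sigma$ is a known function. By Step 1 and Lemma~\ref{lem:closure}, $\varrho(\sigma)$ and $\phi\Phi(\sigma)(x)$ are approximable as functions of $(y_1,\ldots,y_J,x)$. Draw $Y_1,\ldots,Y_n$. By averaging, estimate $\varrho$ at all candidates to within $\eta/4$, with failure probability at most $\delta$. Select a candidate $\sigma$ with the smallest estimate. Return a bounded estimate of $\phi\Phi(\sigma)(x)$ whose conditional bias is at most $\delta$.

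With probability at least $1-3\delta$, the selected candidate has $\varrho\leq\eta$. In every case, the conditional mean of the output has norm at most $1+\delta$. By (\ref{test}), the mean of the output is within $C\delta$ of $\theta_*(x)$. As $\delta$ is arbitrary, $\theta_*$ is approximable. Step 1 with $\sigma=\mu_*$ completes the proof.
\end{proof}

\subsection{Removing the Bias}

\begin{theorem}\label{thm:estimable}
Under Assumption~\ref{as1} with $s>2$ and $L$-stability, the function $z_*=(v_*,f_*,\theta_*)$ is estimable.
\end{theorem}

\begin{proof}
Put $\alpha=s/2-1\in(0,1/2]$. Let $\eps>0$ be small; its value is fixed in Step 4. The constants $C$ do not depend on $\eps$, while $C_\eps$ may. By Lemma~\ref{lem:rough}, there is an estimable $z^\circ=(v^\circ,u^\circ)$, with $u^\circ=(f^\circ,\theta^\circ)$, such that
$$
e\coloneqq z_*-z^\circ\quad\text{satisfies}\quad\|e\|\leq\eps^2 .
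$$
By Assumption~\ref{as1}-(c), $u^\circ$ takes values in $\sA\times\Theta$. Put $P^\circ=P[u^\circ]$, $G^\circ=G[u^\circ]$, and $\mu^\circ=m[u^\circ]$. Lemma~\ref{lem:closure}-(d) applies to these objects.

For an approximable function $h$, let $\tilde h$ denote an estimable function with $\|\tilde h-h\|\leq\eps^2$. We use this notation for the first derivatives of $c,c_a,\ell,\ell_a,F,F_a$ with respect to $u$, and for $F_{aa}^{-1}$, all evaluated at $z_*$. They are approximable by Lemmas~\ref{lem:closure} and \ref{lem:rough}.

An \emph{oracle} is a device that answers a query $x$, using fresh randomness, with a vector of mean $e(x)$ and norm at most $\eps$. We will construct a program that turns any oracle into a new oracle while making at most half a query on average.

Write $h=\cO(b)$ if there is a program that, given any oracle, returns an unbiased estimate of $h$ of norm at most $Cb$, and makes on average at most $C$ queries and at most $C_\eps$ calls. Thus $e=\cO(\eps)$. By Lemma~\ref{lem:closure}-(c), every estimable function of norm at most $Cb$ is $\cO(b)$, with no queries. We also have $\cO(b)+\cO(b')=\cO(b+b')$ and $\cO(b)\,\cO(b')=\cO(bb')$, and integration against a samplable kernel preserves $\cO(b)$. Write $h\equiv h'$ if $h-h'=\cO(\eps^{1+\alpha})$.

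\emph{Step 1: linearizing the data.} Let $g$ be a component of $c,c_a,\ell$ or $\ell_a$, with the state arguments suppressed. We claim that
\begin{align}
g(u_*)\equiv g(u^\circ)+\tilde g_u\,e_u. \label{lin}
\end{align}
Take $R=\eps^{-1/2}$, so that $R^{-s}=\eps^{1+\alpha}$. By Taylor's formula,
\begin{align*}
g(u_*)={}&g^R(u^\circ)+\nabla g^R(u^\circ)\,e_u\\
&+\int_0^1(1-t)\,\nabla^2g^R(u^\circ+te_u)[e_u,e_u]\,dt+(g-g^R)(u^\circ+e_u).
\end{align*}
The functions $g^R(u^\circ)-g(u^\circ)$ and $\nabla g^R(u^\circ)-\tilde g_u$ are estimable. By (\ref{mollify}), their norms are at most $C\eps^{1+\alpha}$ and $C\eps^\alpha$, respectively. This deals with the first two terms.

For the other two, estimate $u^\circ+te_u$ as follows. Take an estimate of $u^\circ$ bounded by $C$. With probability $\eps$, query the oracle and add $t/\eps$ times the $u$-part of its answer. The result is unbiased and bounded by $C$. Lemma~\ref{lem:factory}, with $\eta=1$ in part (a), needs on average $CR^2=C/\eps$ such estimates, and hence only $C$ queries. Part (a) thus gives $\nabla^2g^R(u^\circ+te_u)=\cO(1)$, uniformly in $t$, so the integral is $\cO(\eps^2)$. Part (b) shows that the last term is $\cO(\eps^{1+\alpha})$. This proves (\ref{lin}).

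\emph{Step 2: linearizing the equilibrium equations.} Substitute $v_*=v^\circ+e_v$ and (\ref{lin}) into (\ref{foc}). The terms free of $e$ are estimable and have total norm at most $C\eps^2$. The terms containing both $e_v$ and $e_u$ are $\cO(\eps^2)$. In the linear terms, an estimable coefficient may be replaced by any other estimable coefficient within $C\eps^2$ of it. Since $F_a=0$ at $z_*$, we obtain
$$
e_v\equiv\xi\gamma P^\circ e_v+\tilde F_\theta e_\theta,\qquad
0\equiv\tilde F_{aa}e_a+\tilde F_{a\theta}e_\theta+\xi\gamma\int e_v(y)\,\tilde\ell_a(\cdot,y)\,p_0(dy|\cdot).
$$
Apply $\sum_n(\xi\gamma P^\circ)^n$, a constant multiple of a samplable kernel, to the first relation. Multiply the second by the estimable approximation of $F_{aa}^{-1}$. This gives $e\equiv V^\circ e_\theta$, where $V^\circ$ is defined by (\ref{defV}) with $P^\circ$ in place of $P_*$ and with tildes on the coefficients.

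Next, let $\Delta=\gamma(P_*-P^\circ)$. By (\ref{resolvent}),
$$
\theta_*(x)=\sum_{j\geq0}\mu^\circ(\Delta G^\circ)^j\phi_x .
$$
The term $j=0$ is estimable and within $C\eps^2$ of $\theta^\circ(x)$. By (\ref{lin}), the $p_0$-density of $\Delta$ is $\cO(\eps)$. So for $j\geq1$ the $j$th term has an unbiased estimator bounded by $(C\eps)^j$, with $Cj$ queries and $C_\eps j$ calls on average. Choosing $j\geq2$ with probability $2^{1-j}$ shows that the sum over $j\geq2$ is $\cO(\eps^2)$. Using (\ref{lin}) in the term $j=1$, we get $e_\theta\equiv K^\circ e$. Here $K^\circ$ is defined by (\ref{defK}) with $G^\circ$, $\tilde\ell_u$ and $\mu^\circ$.

The operator $V^\circ$ preserves $\cO(b)$. With $T=V^\circ K^\circ$ and $Z=I-T$, we have therefore shown that
\begin{align}
Ze=\cO(\eps^{1+\alpha}). \label{residual}
\end{align}
By construction, $Th(x)=\int\mathsf t(x,x')\,h(x')\,\mu^\circ(dx')$ for an estimable matrix kernel $\mathsf t$ with $\|\mathsf t\|\leq C$. Also $\|T-V_*K_*\|\leq C\eps^2$. For small $\eps$, Lemma~\ref{lem:nondeg} then gives $\|h\|\leq C\|Zh\|$ for all bounded $h$.

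\emph{Step 3: inverting $Z$.} Let $\|\cdot\|_2$ be the norm of $L^2(\mu^\circ)$. For bounded $h$,
$$
\|Th\|\leq C\|ZTh\|=C\|TZh\|\leq C\|Zh\|_2 .
$$
Since $h=Zh+Th$, there is a constant $C_0>1$, independent of $\eps$, such that
$$
C_0^{-1}\|h\|_2\leq\|Zh\|_2\leq C_0\|h\|_2 .
$$
Let $T^\dagger$ be the integral operator with kernel $\mathsf t(x',x)^\top$, and let $Z^\dagger=I-T^\dagger$. Then $U\coloneqq I-C_0^{-2}Z^\dagger Z$ has norm at most $1-C_0^{-4}$ on $L^2(\mu^\circ)$. For $n\geq1$ define
$$
S\coloneqq I+T+C_0^{-2}\sum_{j<n}TU^jZ^\dagger T .
$$
As $T$ commutes with $Z$, we have $SZ=I-T^2+T(I-U^n)T=I-TU^nT$. Thus, at every state,
\begin{align}
e=SZe+TU^nTe. \label{split}
\end{align}

The operator $TU^nT$ has the kernel $\mathsf k(x,x')=\big(TU^n\mathsf t(\cdot,x')\big)(x)$ with respect to $\mu^\circ$. By the Cauchy--Schwarz inequality, $\|\mathsf k\|\leq C(1-C_0^{-4})^n$. The kernel $\mathsf k$ is estimable, because it is a finite linear combination of iterated integrals of products of values of $\mathsf t$. By Lemma~\ref{lem:closure}-(c), we can fix $n$, independently of $\eps$, so that $\mathsf k$ has an estimator of matrix norm at most $1/4$.

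Draw $x'\sim\mu^\circ$, estimate $\mathsf k(x,x')$, and multiply by the answer of the oracle at $x'$. This gives an unbiased estimate of $TU^nTe(x)$ that has norm at most $\eps/4$ and uses one query. On the other hand, $S$ is a polynomial in $T$ and $T^\dagger$ whose degree and coefficients do not depend on $\eps$. By (\ref{residual}), $SZe$ has an unbiased estimate of norm at most $C_1\eps^{1+\alpha}$ with at most $C_1$ queries on average, for some $C_1$ independent of $\eps$.

\emph{Step 4: the recursion.} Fix $\eps$ small enough for the preceding steps and so that $q\coloneqq C_1\eps^\alpha$ satisfies $q\leq1/4$ and $C_1q\leq1/4$. Define a program $\cA$ with input $x$ as follows.
\begin{itemize}
\item With probability $1/4$, return $4$ times the estimate of $TU^nTe(x)$.
\item With probability $q$, return $1/q$ times the estimate of $SZe(x)$.
\item Otherwise, return $0$.
\end{itemize}
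By (\ref{split}), the output has mean $e(x)$, and its norm is at most $\eps$. So $\cA$, run with any oracle, is again an oracle. On average it makes at most $1/2$ queries and at most $C_\eps$ calls.

Let $\cA_\infty$ be the program in which every query is answered by a fresh recursive run of $\cA$. To analyse it, let $\cA_0$ be the ideal oracle that returns $e(x)$ itself, and let $\cA_{i+1}$ be $\cA$ run with the oracle $\cA_i$. By induction, every $\cA_i$ is an oracle. In $\cA_i$, the expected number of runs at depth $j\leq i$ is at most $2^{-j}$. Hence $\cA_i$ makes at most $2C_\eps$ calls on average.

Couple $\cA_\infty$ and $\cA_i$ so that they agree until a run at depth $i$ is requested. Such a request occurs with probability at most $2^{-i}$. Letting $i\to\infty$, we see that $\cA_\infty$ halts almost surely, and that its output has norm at most $\eps$ and mean $e(x)$. By monotone convergence, it makes at most $2C_\eps$ calls on average. So $e$ is estimable, and so is $z_*=z^\circ+e$.
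\end{proof}

Combining this estimator with Lemma~\ref{lem:closure}-(d) gives the following algorithm.

\begin{algorithm}[h!]
\caption{Exact Simulation Algorithm}
\label{alg}
\begin{algorithmic}
\STATE{Draw $x\sim\lambda$, and draw $n\geq0$ with probability $(1-\gamma)\gamma^n$}
\FOR{$i=1,\ldots,n$}
\REPEAT
\STATE{Draw $y\sim p_0(\cdot|x)$}
\STATE{From the estimators of $z^\circ(x)$ and $e(x)$, form an unbiased estimate $\hat\ell\in[0,2M]$ of $\ell(x,y,u_*(x))$}
\UNTIL{a coin with success probability $\hat\ell/(2M)$ succeeds}
\STATE{$x\leftarrow y$}
\ENDFOR
\RETURN{$x$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mathfrak M$ be a class of models that satisfy Assumption~\ref{as1} with the same parameters and with $s>2$. Consider all games with a model in $\mathfrak M$ and an arbitrary regeneration law. The following are equivalent.
\begin{itemize}
\item[(a)] Each of these games has a unique equilibrium $\mu_*$, and some program returns a state with law exactly $\mu_*$, with an expected number of calls that is bounded over the games.
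\item[(b)] There is $L<\infty$ such that every model in $\mathfrak M$ is $L$-stable.
\end{itemize}
If (b) holds, Algorithm~\ref{alg} is such a program, and its bound depends only on the parameters and $L$. At an expected cost bounded in the same way, one can also simulate a transition of the equilibrium chain exactly and obtain bounded unbiased estimates of $Q_*(x,a)$ and $f_*(x)$.
\end{theorem}

\begin{proof}
Assume (b). The equilibrium exists and is unique, and $z_*$ is estimable by Theorem~\ref{thm:estimable}. By Lemma~\ref{lem:closure}-(d), $P_*=P[u_*]$ and $\mu_*=m[u_*]$ are samplable, and the sampler constructed there is Algorithm~\ref{alg}. The function $Q_*(x,a)=F(x,v_*,a,\theta_*(x))$ is estimable by Lemma~\ref{lem:closure}-(a),(b).

Assume (a), with bound $B$. Run the program on one model with two laws $\lambda$ and $\lambda'$. Use the same randomness in both runs, except that each call to the regeneration law is answered by a maximal coupling of $\lambda$ and $\lambda'$. While the runs agree, each such call separates them with probability $\|\lambda-\lambda'\|/2$. So the outputs differ with probability at most $B\|\lambda-\lambda'\|/2$. Hence the model is $B$-stable.
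\end{proof}

\section{Contractive and Monotone Games}\label{sec:examples}

We now verify stability for two classes of games. In our notation, the MFE operator of \cite{AKS} is $H=(H_1,H_2)$, where
\begin{align*}
H_1(Q,\mu)(x,a)&=F(x,Q_{\min},a,\phi\mu(x))+\zeta\int Q_{\min}\,d\lambda,\\
H_2(Q,\mu)&=\int p(\cdot|x,f(x),\mu)\,\mu(dx).
\end{align*}
Here $Q_{\min}=\min_aQ(\cdot,a)$, and $f(x)$ is the unique minimizer of $H_1(Q,\mu)(x,\cdot)$. The constant $\zeta$ is $\xi(1-\gamma)$ for the discounted cost and $0$ for the average cost. Let $W_1$ be the Wasserstein distance of order one.

\begin{assumption}\label{as2}
The metric of $\sX$ is bounded by $M$, and each $\phi(x,\cdot)$ is $M$-Lipschitz. There is $k<1$ such that, for every $\lambda$, the operator $H$ is a $k$-contraction of $\mathcal C\times\P(\sX)$ for the metric $\|Q-Q'\|+W_1(\mu,\mu')$. Here $\mathcal C$ is some nonempty, uniformly closed set of bounded $Q$-functions.
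\end{assumption}

The contraction property is the conclusion of \cite[Theorems 1 and 3]{AKS}, with weight function equal to $1$ and, for the average cost, with minorizing measure $(1-\gamma)\lambda$. The hypotheses of those theorems are then unaffected by a change of $\lambda$.

\begin{assumption}\label{as3}
We have $\xi=1$, the density $\ell$ does not depend on $\theta$, and $c(x,a,\theta)=c^0(x,a)+c^1(x,\theta)$ on $\sA\times\Theta$. For all $\mu,\mu'\in\P(\sX)$,
$$
\int\big(c^1(x,\phi\mu(x))-c^1(x,\phi\mu'(x))\big)\,(\mu-\mu')(dx)\geq0 .
$$
\end{assumption}

This is the monotonicity condition of Lasry and Lions \cite{LL}. The second half of the next proof adapts their uniqueness argument.

\begin{theorem}\label{thm:examples}
Suppose that Assumption~\ref{as1} holds, together with Assumption~\ref{as2} or Assumption~\ref{as3}. Then the model is $L$-stable, where $L$ depends only on the parameters and, in the first case, on $k$. If $s>2$, all conclusions of Theorem~\ref{thm:main} therefore hold.
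\end{theorem}

\begin{proof}
Let $\mu,\mu'$ be equilibria for $\lambda,\lambda'$. Subtracting the two equations (\ref{equil}) gives
\begin{align}
\|\mu-\mu'\|\leq\|\lambda-\lambda'\|+\frac{\gamma}{1-\gamma}\,\|\mu(P_\mu-P_{\mu'})\|. \label{tv}
\end{align}

Suppose that Assumption~\ref{as2} holds, and let $H$ be the operator for $\lambda$. The map $H_1(\cdot,\mu')$ is a contraction in the supremum norm and preserves $\mathcal C$. Its fixed point $Q'$ therefore lies in $\mathcal C$, and it differs from $Q_{\mu'}$ by a constant. Hence
$$
H(Q',\mu')=\big(Q',\,\mu'+(1-\gamma)(\lambda-\lambda')\big).
$$
In the same way, $\mu$ is the second component of a fixed point of $H$. The contraction property gives $W_1(\mu,\mu')\leq M\|\lambda-\lambda'\|/(1-k)$. By Lemma~\ref{lem:sens}-(a),
$$
\|\mu(P_\mu-P_{\mu'})\|\leq C\|\phi\mu-\phi\mu'\|\leq C\,W_1(\mu,\mu'),
$$
and (\ref{tv}) proves stability.

Now suppose that Assumption~\ref{as3} holds. Put $w=v_\mu-v_{\mu'}$ and $b=c^1(\cdot,\phi\mu)-c^1(\cdot,\phi\mu')$. By strong convexity,
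$$
\frac1{2M}|f_\mu-f_{\mu'}|^2\leq Q_\mu(\cdot,f_{\mu'})-v_\mu=b+\gamma P_{\mu'}w-w .
$$
By (\ref{equil}), the integral of the right side against $\mu'$ is $\mu'b-(1-\gamma)\lambda'w$. Add the corresponding inequality with the two equilibria exchanged. Monotonicity and Lemma~\ref{lem:sens}-(a) then give
\begin{align*}
\frac1{2M}\int|f_\mu-f_{\mu'}|^2\,d(\mu+\mu')&\leq-(\mu-\mu')b+(1-\gamma)(\lambda-\lambda')w\\
&\leq C\,\|\lambda-\lambda'\|\,\|\mu-\mu'\|.
\end{align*}
Since $\ell$ does not depend on $\theta$, we have $\|\mu(P_\mu-P_{\mu'})\|\leq C\int|f_\mu-f_{\mu'}|\,d\mu$. So (\ref{tv}) becomes
$$
\|\mu-\mu'\|\leq\|\lambda-\lambda'\|+C\,\|\lambda-\lambda'\|^{1/2}\,\|\mu-\mu'\|^{1/2},
$$
which implies stability.
\end{proof}

\section{Sharpness of the Smoothness Assumption}\label{sec:sharp}

In this section we show that two continuous derivatives are not enough. As in \cite{NP,HNP}, the argument compares the running time of a coin-tossing procedure with the smoothness of its output probability.

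\begin{theorem}\label{thm:sharp}
For every $\xi\in(0,1]$ there is a four-state model that satisfies Assumption~\ref{as1} with $s=2$, and also Assumption~\ref{as2}, with the following property. If a program samples the equilibrium exactly for every $\lambda$, then its expected number of calls is unbounded as $\lambda$ varies.
\end{theorem}

\begin{proof}
We use a theorem of Banach \cite{Ban}: if $n_{j+1}\geq2n_j$ and $\sum_jb_j^2<\infty$, then some continuous real periodic function has the Fourier coefficient $b_j$ at frequency $n_j$ for every $j$. Apply this with $b_j=1/j$, subtract the mean, integrate twice, and rescale. We obtain a function $g\in C^2(\R)$ of period $1/4$, with $\|g\|_{C^2}\leq1$, and a constant $b>0$ such that
\begin{align}
\bigg|\int_{1/4}^{1/2}g(t)\exp(-2\pi\mathrm i\,2^{j-1}t)\,dt\bigg|=\frac{b}{j\,4^j}\qquad(j\geq4). \label{lacunary}
\end{align}

Let $\sX=\{0,1,+,-\}$ with the discrete metric, $\sA=[-1,1]$, $\gamma=1/2$, and $\phi(x,y)=\mathbf 1\{y=1\}$. Let $p_0(\cdot|x)$ be uniform on $\{+,-\}$. For a small $\eta>0$, put
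$$
c(x,a,\theta)=(a-\eta\,g(2\theta))^2,\qquad\ell(x,\pm,a,\theta)=1\pm\eta a,
$$
with $\ell=1$ at the other two states and with smooth cut-offs outside $\sA\times\Theta$. Then $v_\mu=0$ and $f_\mu=\eta\,g(2\mu(1))$, so Assumption~\ref{as1} holds with $s=2$.

Let $\mathcal C$ be the set of continuous $Q$-functions that do not depend on $x$. On $\mathcal C\times\P(\sX)$, the map $H_2$ does not depend on $Q$. The map $H_1$ contracts in $Q$, with modulus $\xi$ if $\xi<1$ and $1/2$ if $\xi=1$. Both are $O(\eta)$-Lipschitz in $\mu$. So Assumption~\ref{as2} holds for small $\eta$.

For $\lambda=t\delta_1+(1-t)\delta_0$, the equilibrium gives the state $+$ the mass
$$
h(t)=\tfrac14\big(1+\eta^2g(t)\big).
$$
Consider an exact sampler, and let $N$ be its number of calls to $\lambda$. Suppose that $\int_0^1\E_tN\,dt<\infty$. Let $h_0(t)$ be the probability that the output is $+$ and $N\leq1$. For $l\geq1$, let $h_l(t)$ be the probability that the output is $+$ and $4^{l-1}<N\leq4^l$. Put $I_l=\int_0^1h_l\,dt$. Then $h=\sum_lh_l$ and $\sum_l4^lI_l<\infty$.

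Let $n=4^l$. The function $h_l$ is a nonnegative combination of the polynomials $B_i(t)=t^i(1-t)^{n-i}$, $0\leq i\leq n$. On $[1/4,3/4]$, the first derivative of $\log B_i$ is $(i-nt)/(t(1-t))$, and the next two are bounded by $Cn$. On that interval we therefore have
$$
|B_i'''|\leq C\,\big(|i-nt|^3+n^{3/2}\big)\,B_i .
$$
After normalization, $B_i$ is the density of the $(i+1)$th smallest of $n+1$ independent uniform variables. By Hoeffding's inequality, $|i-nt|^3$ has mean at most $Cn^{3/2}$ under this density. It follows that $\int_{1/4}^{3/4}|h_l'''|\,dt\leq C\,8^lI_l$.

For $j\geq4$, let $\Delta_j$ be the forward difference with step $2^{-j}$. The last bound and the trivial one give
$$
\int_{1/4}^{1/2}|\Delta_j^3h_l|\,dt\leq C\,I_l\min\{1,8^{l-j}\}.
$$
Summing over $j$ and $l$, we get
$$
\sum_{j\geq4}4^j\int_{1/4}^{1/2}|\Delta_j^3h|\,dt\leq C\sum_l4^lI_l<\infty .
$$
However, $\Delta_j$ multiplies the Fourier coefficient in (\ref{lacunary}) by $-2$. So the $j$th term on the left is at least $2\eta^2b/j$, and the series diverges. This contradiction shows that $\int_0^1\E_tN\,dt=\infty$.
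\end{proof}

\section{Conclusion}\label{sec:conc}

For regenerative mean-field games that satisfy Assumption~\ref{as1} with $s>2$, exact simulation of a unique equilibrium at bounded expected cost is equivalent to Lipschitz dependence on the regeneration law. Within this class, the result covers contractive games of the kind studied in \cite{AKS} and separable monotone average-cost games, with a cost that does not depend on the state space. It fails for $s=2$. The proof of Theorem~\ref{thm:main} shows that the worst-case expected cost is at least the best stability constant. Our upper bound is far larger, and the correct dependence on this constant remains open.

\end{document}
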